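\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pro}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\sumn}{\sum_{i=1}^n}

\title{Decoupling Inequalities with Logarithmic Factors for the Entropy of Sums of Dependent Random Vectors over Bounded Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the Shannon entropy of a sum of arbitrarily dependent random vectors by the entropy of its decoupled versions, with factors that do not depend on the dimension. Let $d_1,\dots,d_n$ take values in $(\Z/q\Z)^N$, or in any finite abelian group $G$ with $qG=0$. We prove the complete decoupling inequality
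\[
H\Big(\sumn d_i\Big)\le C_q\log(2n)\,H\Big(\sumn z_i\Big),
\]
where the $z_i$ are independent and $z_i$ has the law of $d_i$, and the tangent decoupling inequality
\[
H\Big(\sumn d_i\Big)\le C_q\log^2(2n)\,H\Big(\sumn e_i\Big),
\]
where $\{e_i\}$ is a decoupled tangent version of $\{d_i\}$. Here $C_q$ depends only on $q$. Both inequalities also hold for integer vectors with entries in $[-m,m]$, with $C\log^2(4nm)$ in place of $C_q$. The proofs rest on a structure theorem for dependent variables all of whose subsums have small entropy, which we derive from the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao. Applications include randomly stopped sums and, in groups of bounded exponent, inverse theorems for independent sums and for $n$-fold sumsets.
\end{abstract}

\section{Introduction}

\subsection{Background of decoupling inequalities for entropy}

A decoupling inequality controls a sum $S=\sumn d_i$ of dependent variables by a sum whose terms are independent, or conditionally independent. In complete decoupling the terms are replaced by independent variables $z_i$ with the same marginal laws. In tangent decoupling they are replaced by fresh samples $e_i$ from their conditional laws given the past. The standard reference is de la Pe\~na and Gin\'e (1999, \cite{dlPG}).

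For nonnegative summands, de la Pe\~na (1990, \cite{dlP90}) and Makarychev and Sviridenko (2018, \cite{MS}) bounded the moments of $S$ from below by those of $\sum z_i$. Hitczenko (1994, \cite{Hit}) bounded the moments of $S$ from above by those of $\sum e_i$. Recently de la Pe\~na, Yao, Alemayehu and de la Pe\~na \cite{source} proved the sharp inequality $\operatorname{Var}(S)\le 2\operatorname{Var}(\sum e_i)$. They also observed that complete decoupling gives no useful upper bound on the second moment: equal summands cost a factor of order $n$. Tangent decoupling has its own limitation. It fails in the Banach space $c_0$ (see \cite{CV}), so it has no dimension-free form for general norms.

In this paper we measure the spread of $S$ by its Shannon entropy, which involves neither moments nor a norm. For vectors over bounded alphabets, we show that \emph{both} decouplings then give upper bounds, with factors that are polylogarithmic in $n$ and free of the dimension.

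Sumset inequalities for the entropy of independent variables were developed by Tao (2010, \cite{Tao}) and by Madiman, Marcus and Tetali (2012, \cite{MMT}), among others. The largest entropy of a sum of two variables with given marginals was studied by Green, Manners and Tao \cite{GMT}; see also \cite{NNZ}. For $n$ summands, subadditivity gives $H(S)\le nH(\sum z_i)$, and an elementary argument lowers the factor to $O(\sqrt n)$ (Remark \ref{rmk:sqrt}). We know of no polylogarithmic bound in the literature, for either form of decoupling. A related question for real two-point summands, with the largest atom in place of the entropy, was studied by Jain, Sah and Sawhney (2021, \cite{JSS}).

The difficulty is that $H(\sum z_i)$ can be small because of additive relations among \emph{typical} tuples $(z_1,\dots,z_n)$, while $(d_1,\dots,d_n)$ may live on tuples that are exponentially unlikely under the product law. We show that, up to logarithmic factors, these relations are accounted for by a subgroup. Reduction modulo a subgroup applies to every coupling alike. Our one deep input is the theorem of Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}, which concerns two independent summands. Other recent uses of that theorem include \cite{U4}, where it is combined with the entropic Balog--Szemer\'edi--Gowers theorem, and \cite{energy}, which handles long sequences of almost independent variables with the help of a result of Cohen and Zakharov.

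Section \ref{sec:containers} contains the structure theorem and a sequential version of it. The main results are Theorem \ref{thm:complete} in Section \ref{sec:complete}, on complete decoupling, and Theorem \ref{thm:tangent} in Section \ref{sec:tangent}, on tangent decoupling. Section \ref{sec:applications} treats stopped sums and sumsets. We do not know whether the logarithms in the two main theorems can be removed, and these theorems do not cover arbitrary real-valued summands.

\subsection{Definitions and entropy tools}

Logarithms are to base $2$, and $C$ denotes an absolute constant that may change from line to line. Throughout, $G$ is a finite abelian group with $qG=0$, where $q\ge2$. We put
\[
\Gamma_q=P^4\log^2 q,\qquad\text{where $P$ is the largest prime factor of $q$.}
\]

\begin{definition}
Two sequences $\{x_i\}$ and $\{y_i\}$ adapted to a filtration $\{\F_i\}$ are \textbf{tangent} if $\mathcal L(x_i|\F_{i-1})=\mathcal L(y_i|\F_{i-1})$ for every $i$. A sequence $\{e_i\}$ tangent to $\{d_i\}$ is a \textbf{decoupled} version of $\{d_i\}$ if, given some $\sigma$-algebra, the $e_i$ are independent with laws $\mu_i=\mathcal L(d_i|\F_{i-1})$.
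\end{definition}

Thus $\sum e_i$ has law $\E[\mu_1*\dots*\mu_n]$, whichever version is chosen.

We write $H$ for entropy and $I$ for mutual information. We use the chain rule and data processing freely, as well as the following standard facts.
\begin{itemize}
\item[(E1)] If $Q$ is a function of $Y_1$ and also a function of $Y_2$, then $H(Q)+H(Y_1,Y_2)\le H(Y_1)+H(Y_2)$.
\item[(E2)] If $Y_1,\dots,Y_J$ are independent given $(X,Z)$, then $I(X;Y_1,\dots,Y_J|Z)\le\sum_j I(X;Y_j|Z)$.
\item[(E3)] If $X$ and $Y$ are independent, then $H(X+Y)\ge H(X)$.
\end{itemize}

The Ruzsa distance is $\Delta[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. It is nonnegative and symmetric, and it satisfies the triangle inequality \cite{Tao}. For a subgroup $U$, let $\Delta[X;U]$ be the distance from $X$ to the uniform law on $U$. Then $\Delta[X;U]=H(X\bmod U)+\frac12(\log|U|-H(X))$. Since $0\le H(X\bmod U)$ and $H(X)\le H(X\bmod U)+\log|U|$, we get
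\begin{equation}\label{eq:distU}
H(X\bmod U)\le2\Delta[X;U],\qquad \log|U|\le H(X)+2\Delta[X;U].
\end{equation}

\begin{theorem}[Gowers, Green, Manners and Tao {\cite[Theorem 1.3]{GGMT2}}]\label{thm:pfr}
There is an absolute constant $C_0$ with the following property. For every prime $p$ and every random variable $X$ in a finite $\FF_p$-vector space, there is a subspace $U$ with $\Delta[X;U]\le\kappa_p\,\Delta[X;X]$, where $\kappa_p=C_0p^3$.
\end{theorem}

For subgroups $W,U$ of $G$, let
\[
\lambda(W|U)=\log|(W+U)/U|=\log|W/(W\cap U)|.
\]
This quantity increases with $W$ and decreases with $U$, and a coset of $W$ meets exactly $2^{\lambda(W|U)}$ cosets of $U$. By multiplicativity of the index,
\begin{align}
\lambda(W+V|U)&=\lambda(W|U)+\lambda(V|U+W),\label{eq:L1}\\
\lambda(W\cap V|U)&=\lambda(W|U)-\lambda(W|V)\qquad\text{if }U\subset V.\label{eq:L2}
\end{align}

\section{Containers for sums of small entropy}\label{sec:containers}

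Let $x=(x_1,\dots,x_n)$ be a random element of $G^n$, with any joint law. Put
\[
H_{\max}(x)=\max_{A\subset\{1,\dots,n\}}H\Big(\sum_{i\in A}x_i\Big).
\]

\begin{definition}
A \textbf{container} for $x$ is a pair $(\Pi,V)$, where $\Pi$ is a function of $x$, $V=V(\Pi)$ is a subgroup of $G$, and all the cosets $x_i+V$ are determined by $\Pi$. Its \textbf{cost} is $H(\Pi)+\E\log|V|$.
\end{definition}

Given $\Pi$, each subsum lies in a known coset of $V$. So every container costs at least $H_{\max}(x)$. The converse holds with a constant that depends on neither $n$ nor $|G|$.

\begin{theorem}[Existence of containers]\label{thm:container}
Every random element $x$ of $G^n$ has a container of cost at most $C\,\Gamma_q\,H_{\max}(x)$.
\end{theorem}

This is a nonlinear counterpart of the block structure of spaces of matrices of bounded rank, which goes back to Flanders \cite{Fla}. The linear case is $x_i=A_i\theta$, with fixed matrices $A_i$ and a uniform vector $\theta$.

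We start with an $\FF_p$-vector space $G$. For $a\in\FF_p^n$ write $a\cdot x=\sum a_ix_i$, and let $f(x)$ be the average of $H(a\cdot x)$ over $a\in\FF_p^n$. The first part of the next proof adapts the argument behind the entropic Balog--Szemer\'edi--Gowers theorem \cite{Tao,GGMT1}.

\begin{lemma}\label{lem:step}
Let $M_p=18(2\kappa_p+1)$, and suppose that $f(x)>0$. There are a function $Z$ of $x$ and subspaces $U_z$ such that
\begin{equation}\label{eq:step}
H(Z)+\E\log|U_Z|+M_p\sum_z\pro(Z=z)\,f(x\bmod U_z\,|\,Z=z)<M_p\,f(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $\operatorname{Av}$ denote the average over independent uniform $a,a',c\in\FF_p^n$. Put
\[
f=f(x),\qquad g=\operatorname{Av}H(a\cdot x\,|\,c\cdot x),\qquad \iota=f-g\ge0 .
\]
For fixed $c$ let $Z=c\cdot x$, and let $x'$ be a conditionally independent copy of $x$ given $Z$. Since $c\cdot x'=Z$, the variable $Q=a\cdot x-a'\cdot x'$ is a function of each of
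\[
Y_1=(a\cdot x,\ a'\cdot x'),\qquad Y_2=\big((a+c)\cdot x,\ (a'+c)\cdot x'\big).
\]
We have $\operatorname{Av}H(Y_1)\le 2f$ and $\operatorname{Av}H(Y_2)\le2f$. The pair $(Y_1,Y_2)$ carries the same information as $(Z,a\cdot x,a'\cdot x')$, so $\operatorname{Av}H(Y_1,Y_2)=f+2g$. By (E1), $\operatorname{Av}H(Q)\le 3f-2g$.

For fixed $c$ and $z$, let $X_a$ have the law of $a\cdot x$ given $Z=z$. Let $\delta_{c,z}$ be the average of $\Delta[X_a;X_{a'}]$ over $a,a'$. Then
\[
\operatorname{Av}\E\,\delta_{c,Z}=\operatorname{Av}H(Q|Z)-g\le3\iota .
\]
Choose $a^*$ so that the average over $a$ of $\Delta[X_a;X_{a^*}]$ is at most $\delta_{c,z}$. The triangle inequality gives $\Delta[X_{a^*};X_{a^*}]\le2\delta_{c,z}$. Apply Theorem \ref{thm:pfr} to $X_{a^*}$ and use the triangle inequality again. This gives a subspace $U_{c,z}$ such that the average over $a$ of $\Delta[X_a;U_{c,z}]$ is at most $(2\kappa_p+1)\delta_{c,z}$. With $L=M_p/3$, it follows from \eqref{eq:distU} that
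\[
\operatorname{Av}\sum_z\pro(Z=z)f(x\bmod U_{c,z}\,|\,Z=z)\le L\iota,\qquad
\operatorname{Av}\E\log|U_{c,Z}|\le f+L\iota .
\]

If $L\iota<f/2$, take $U_z=U_{c,z}$. The average over $c$ of the left side of \eqref{eq:step} is then at most $f+\frac32f+\frac12M_pf<M_pf$. If $L\iota\ge f/2$, take $U_z=0$. The average is then $f+M_p(f-\iota)\le M_pf-f/2$. In both cases some $c$ satisfies \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:container}]
Suppose first that $G$ is an $\FF_p$-vector space. Consider all partitions $\Pi$ of the range of $x$, with a subspace $V(\pi)$ attached to each cell $\pi$. Among these finitely many choices, take one that minimizes
\[
H(\Pi)+\E\log|V|+M_p\sum_\pi\pro(\Pi=\pi)\,f(x\bmod V(\pi)\,|\,\Pi=\pi).
\]
The trivial choice shows that the minimum is at most $M_pf(x)$. Suppose that some cell $\pi$ contributes a positive term to the last sum. Apply Lemma \ref{lem:step} in $G/V(\pi)$ to the conditional law on that cell. Splitting the cell according to $Z$, and replacing $V(\pi)$ by the preimages of the $U_z$, lowers the functional. This is a contradiction, so all the terms vanish. Hence $(\Pi,V)$ is a container of cost at most $M_pf(x)$.

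In general, choose $1=q_0,q_1,\dots,q_r=q$ with each $q_{j+1}/q_j$ prime, so that $r\le\log q$. We construct functions $\Pi_j$ of $x$ and subgroups $V_j=V_j(\Pi_j)$ such that $\Pi_j$ determines every $x_i\bmod(V_j+q_jG)$. Start with $\Pi_0$ constant and $V_0=0$.

Condition on a value of $\Pi_j$. There are constants $c_i$ with $x_i-c_i\in V_j+q_jG$. Let $y_i$ be the image of $x_i-c_i$ in
\[
(V_j+q_jG)/(V_j+q_{j+1}G),
\]
which is a vector space over $\FF_p$ for $p=q_{j+1}/q_j$. Take a container $(\Pi',U)$ for $y$ of cost at most $M_pf(y)$. The subspace $U$ has a basis of at most $\log|U|$ elements. Lift them to $G$ and adjoin them to $V_j$ to form $V_{j+1}$. Then $V_{j+1}+q_{j+1}G$ is the preimage of $U$, and
\[
\log|V_{j+1}|\le\log|V_j|+\log q\cdot\log|U|.
\]
So $\Pi_{j+1}=(\Pi_j,\Pi')$ has the required property.

Each vector in $\{0,\dots,p-1\}^n$ is a sum of $p-1$ vectors in $\{0,1\}^n$. Therefore the mean of $f(y)$ over the values of $\Pi_j$ is at most $pH_{\max}(x)$, and each step adds at most $PM_P\log q\cdot H_{\max}(x)$ to the cost. Since $q_rG=0$, the pair $(\Pi_r,V_r)$ is a container.
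\end{proof}

A container is fitted to the whole realization of $x$, and it need not contain a fresh sample. For decoupling we need subgroups that are built from the past and that work for the next term.

\begin{definition}
A \textbf{scheme} for $x$ consists of finite-valued seeds $\xi_1,\dots,\xi_n$, messages $T_1,\dots,T_n$, and random subgroups $0=U_0\subset U_1\subset\dots\subset U_n$. The seeds are mutually independent and independent of $x$. The history is $\HH_k=(\xi_i,T_i)_{i\le k}$. We require that $T_k$ be a function of $(\HH_{k-1},\xi_k,x_k)$, and that $U_k$ be a function of $\HH_k$. The \textbf{message cost}, \textbf{subgroup cost} and \textbf{residual} are
\[
\alpha=H(T_1,\dots,T_n|\xi_1,\dots,\xi_n),\qquad u=\E\log|U_n|,\qquad
\rho=\sum_{k=1}^nH(x_k\bmod U_{k-1}\,|\,\HH_{k-1}).
\]
\end{definition}

The trivial scheme, with constant seeds and messages and with $U_n=0$, has $\alpha=u=0$ and $\rho=\sum H(x_k)$. The next lemma improves any scheme by revealing a random fraction $\beta$ of the terms. Revealing random coordinates is a familiar way to weaken dependence \cite{RT}, and the span of a random sample is a standard tool for matroids \cite{Kar}. We combine these two ideas with repeated intersections of containers.

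\begin{lemma}[Refinement]\label{lem:refine}
Suppose that $x$ has a container of cost at most $K$, and let $J=1+\lceil\log_{4/3}n\rceil$. Given a scheme with parameters $(\alpha,u,\rho)$ and a number $0<\beta\le1$, there is a scheme with parameters
\[
\alpha'\le\alpha+\beta\rho,\qquad u'\le u+3(J-1)K,\qquad \rho'\le(J+2)K/\beta .
\]
\end{lemma}

\begin{proof}
Let $(\Pi,V)$ be the container, and write $\bar x_k=x_k\bmod U_{k-1}$. Put $\beta_j=(3/4)^{J-j}\beta$ for $1\le j\le J$. Let $t_1,\dots,t_n$ be independent of each other and of everything so far, with values in $\{1,\dots,J,\infty\}$ and $\pro(t_k\le j)=\beta_j$.

\emph{Step 1: revealing a sample.} Let $T_k^*=\bar x_k$ if $t_k\le J$, and let $T_k^*$ be a blank symbol otherwise. Put $\KK_k=(\HH_k,(t_i,T_i^*)_{i\le k})$. Since $t_k$ is independent of $(\Pi,\bar x_k,\KK_{k-1})$,
\[
\beta\, I(\Pi;\bar x_k|\KK_{k-1})=I(\Pi;t_k,T_k^*|\KK_{k-1})\le I(\Pi;\KK_k|\KK_{k-1}).
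\]
Summing over $k$ and using $H(\Pi)\le K$, we get
\begin{equation}\label{eq:info}
\sum_kI(\Pi;\bar x_k|\KK_{k-1})\le K/\beta .
\end{equation}

\emph{Step 2: intersecting containers.} For each $k$ we draw $J$ independent samples $\Pi_{k,1},\dots,\Pi_{k,J}$ from the law of $\Pi$ given $(\KK_{k-1},\bar x_k)$. To do so, take random tables $\eta_{k,j}$, independent of each other and of everything so far, whose entry at $(h,v)$ has law $\mathcal L(\Pi|\KK_{k-1}=h,\bar x_k=v)$. Set $\Pi_{k,j}=\eta_{k,j}(\KK_{k-1},\bar x_k)$, and define
\[
W_{k,j}=\bigcap_{l\le j}\big(V(\Pi_{k,l})+U_{k-1}\big),\qquad
U_k^j=U_k+\sum_{l<j}\ \sum_{i\le k:\ t_i\le l}W_{i,l}.
\]
The subgroups $U_k^j$ increase in both $k$ and $j$, and $U_k^1=U_k$.

The new scheme has seeds $(\xi_k,t_k,\eta_{k,1},\dots,\eta_{k,J})$, messages $(T_k,T_k^*)$ and subgroups $U_k^J$. Its history $\HH'_k$ consists of $\KK_k$ and the tables up to time $k$. This history determines $U_k^J$, because $W_{i,l}$ is used only when $\bar x_i$ has been revealed. Moreover,
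\[
\alpha'\le\alpha+\sum_kH(T_k^*|\HH_{k-1},t_k)=\alpha+\beta\rho .
\]

\emph{Step 3: two estimates.} With $V=V(\Pi)$, put
\[
w_j=\sum_k\E\lambda(W_{k,j}|U^j_{k-1}),\qquad
b_j=\sum_k\E\lambda(W_{k,j}|U^j_{k-1}+V)\le w_j .
\]
If $b_j$ is large, one more intersection lowers $w_j$. If $b_j$ is small, enlarging the subgroups lowers it. We now prove these two statements, for $j<J$.

Let $V'=V(\Pi_{k,j+1})+U_{k-1}^j$. Then $W_{k,j+1}\subset W_{k,j}\cap V'$, so by \eqref{eq:L2},
\[
\lambda(W_{k,j+1}|U_{k-1}^{j+1})\le\lambda(W_{k,j}|U^j_{k-1})-\lambda(W_{k,j}|V').
\]
The pair $(W_{k,j},U^j_{k-1})$ is a function of $\KK_{k-1}$, $\bar x_k$ and the tables other than $\eta_{k,j+1}$. Given these data, $\Pi_{k,j+1}$ and $\Pi$ have the same law. Taking expectations and summing over $k$ gives
\begin{equation}\label{eq:first}
w_{j+1}\le w_j-b_j .
\end{equation}

For the second estimate write $D_k=U_k^{j+1}$ and $s_j=\sum_k\E\lambda(W_{k,j}|D_{k-1})$. Clearly $w_{j+1}\le s_j$. Computing $\lambda(W_{k,j}+V|D_{k-1})$ in two ways by \eqref{eq:L1}, we find
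\[
\lambda(W_{k,j}|D_{k-1})=\lambda(W_{k,j}|D_{k-1}+V)+\lambda(V|D_{k-1})-\lambda(V|D_{k-1}+W_{k,j}).
\]
If $t_k\le j$, then $D_{k-1}+W_{k,j}\subset D_k$. Hence, for every $k$,
\[
\mathbf 1_{\{t_k\le j\}}\lambda(W_{k,j}|D_{k-1})\le
\mathbf 1_{\{t_k\le j\}}\lambda(W_{k,j}|U^j_{k-1}+V)+\lambda(V|D_{k-1})-\lambda(V|D_k).
\]
The variable $t_k$ is independent of $(W_{k,j},D_{k-1},U_{k-1}^j,V)$, and the last two terms telescope to at most $\log|V|$. Therefore
\begin{equation}\label{eq:second}
\beta_js_j\le\beta_jb_j+K .
\end{equation}

Adding \eqref{eq:first} to the bound $w_{j+1}\le b_j+K/\beta_j$ from \eqref{eq:second}, we obtain $2w_{j+1}\le w_j+K/\beta_j$. Since each $\Pi_{k,1}$ has the law of $\Pi$, we have $w_1\le nK\le2K/\beta_1$. As $\beta_{j+1}=\frac43\beta_j$, induction gives
\begin{equation}\label{eq:w}
w_j\le2K/\beta_j\qquad(1\le j\le J).
\end{equation}

\emph{Step 4: the subgroup cost.} Pass from $U_n^j$ to $U_n^{j+1}$ by adjoining the subgroups $W_{k,j}$ with $t_k\le j$, in increasing order of $k$. When $W_{k,j}$ is adjoined, the current subgroup already contains $D_{k-1}$. By \eqref{eq:second} and \eqref{eq:w},
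\[
\E\log|U_n^{j+1}|-\E\log|U_n^j|\le\beta_js_j\le\beta_jw_j+K\le3K .
\]
This gives the bound on $u'$.

\emph{Step 5: the residual.} The triple $(\KK_{k-1},\bar x_k,\Pi_{k,l})$ has the same law as $(\KK_{k-1},\bar x_k,\Pi)$. So $\KK_{k-1}$ and $\Pi_{k,l}$ determine the coset $x_k+V(\Pi_{k,l})+U_{k-1}$. Intersecting these cosets, we see that $\KK_{k-1}$ and $\Pi_{k,1},\dots,\Pi_{k,J}$ determine $x_k+W_{k,J}$. Consequently
\[
H(x_k\bmod U^J_{k-1}|\HH'_{k-1})\le I(\bar x_k;\Pi_{k,1},\dots,\Pi_{k,J}|\HH'_{k-1})+\E\lambda(W_{k,J}|U^J_{k-1}).
\]
The tables before time $k$ are independent of $(\KK_{k-1},\bar x_k,\Pi_{k,1},\dots,\Pi_{k,J})$. We may therefore replace $\HH'_{k-1}$ by $\KK_{k-1}$ in the information term, and (E2) bounds that term by $J\,I(\Pi;\bar x_k|\KK_{k-1})$. Summing over $k$ and using \eqref{eq:info} and \eqref{eq:w}, we get $\rho'\le JK/\beta+2K/\beta$.
\end{proof}

\section{Upper bound via complete decoupling}\label{sec:complete}

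For any subgroup $U$ and any $G$-valued $d_1,\dots,d_n$,
\begin{equation}\label{eq:easy}
H\Big(\sumn d_i\Big)\le\log|U|+\sumn H(d_i\bmod U).
\end{equation}
The right side depends only on the marginal laws. We show that for independent summands and the best $U$, this bound is correct up to a logarithm.

\begin{theorem}[Inverse theorem for independent sums]\label{thm:inverse}
Let $z_1,\dots,z_n$ be independent $G$-valued random variables. There is a subgroup $U$ of $G$ such that
\[
\log|U|+\sumn H(z_i\bmod U)\le C\,\Gamma_q\log(2n)\,H\Big(\sumn z_i\Big).
\]
\end{theorem}

\begin{proof}
By (E3), $H_{\max}(z)=H(\sum z_i)$. So $z$ has a container of cost at most $K=C\Gamma_qH(\sum z_i)$. Apply Lemma \ref{lem:refine} to the trivial scheme with $\beta=1$. The resulting scheme has $u+\rho\le4JK$.

For a fixed subgroup $U$ let $h_k(U)=H(z_k\bmod U)$. Since $z_k$ is independent of $\HH_{k-1}$,
\[
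\rho=\sum_k\E h_k(U_{k-1})\ge\sum_k\E h_k(U_n).
\]
Hence $\E[\log|U_n|+\sum_kh_k(U_n)]\le4JK$, and some realization of $U_n$ is as required.
\end{proof}

\begin{remark}[Sharpness]\label{rmk:sharp}
The factor $\log(2n)$ in Theorem \ref{thm:inverse} cannot be replaced by $o(\log n/\log\log n)$. Let each $z_i$ be uniform on the standard basis of $\FF_2^N$, where $N=\lceil n\log n\rceil$. The sum has at most $n$ nonzero coordinates, so $H(\sum z_i)\le n\log(eN/n)=O(n\log\log n)$. If $\dim U>N/2$, then $\log|U|\ge\frac12n\log n$. Otherwise the basis meets at least $N/2$ cosets of $U$, and at least $N/4$ of these contain at most four basis vectors. In that case $H(z_i\bmod U)\ge\frac14\log(N/4)$ for every $i$.
\end{remark}

\begin{theorem}[Complete decoupling inequality for entropy]\label{thm:complete}
Let $d_1,\dots,d_n$ have an arbitrary joint law. Let $z_1,\dots,z_n$ be independent, with $z_i$ distributed as $d_i$.
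\begin{enumerate}
\item[(a)] If the $d_i$ take values in a finite abelian group $G$ with $qG=0$, then
\[
H\Big(\sumn d_i\Big)\le C\,\Gamma_q\log(2n)\,H\Big(\sumn z_i\Big).
\]
\item[(b)] If the $d_i$ take values in $\{-m,\dots,m\}^N\subset\Z^N$, where $m,N\ge1$, the same inequality holds with $\log^2(4nm)$ in place of $\Gamma_q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq:easy} and Theorem \ref{thm:inverse}. For (b), let $q$ be the power of $2$ with $2nm<q\le4nm$. Reduction modulo $q$ is injective on $\{-nm,\dots,nm\}^N$, so it changes neither entropy. Now apply (a), noting that $\Gamma_q\le16\log^2(4nm)$.
\end{proof}

\begin{remark}[The elementary bound]\label{rmk:sqrt}
For finite-valued summands in an arbitrary abelian group, the inequality holds with the factor $2j$, where $j=\lceil\sqrt n\,\rceil$. Split the indices into at most $j$ blocks of size at most $j$. Let the $N_i$ be independent of each other and of $\{d_i\}$, with $N_i$ distributed as the sum of the other $z_l$ in the block of $i$. Then
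\[
H(S)\le H\Big(S+\sum N_i\Big)\le H\Big(\sum N_i\Big)+\sum I(d_i;d_i+N_i).
\]
The first term on the right is at most $(j-1)H(\sum z_i)$. Each information term equals the mutual information between $z_i$ and the sum of its block. By independence, these terms add up to at most $H(\sum z_i)$ within each block.
\end{remark}

We give two illustrations of Theorem \ref{thm:complete}. Suppose that each of the $n$ units of a population has a vector $v_i\in\{0,1\}^N$ of binary characteristics, and let $I_i$ indicate that unit $i$ is sampled. Under any design, the vector of sample counts $\sum I_iv_i$ has entropy at most $C\log^3(4n)$ times its entropy under Poisson sampling with the same first-order inclusion probabilities. The number $N$ of characteristics does not enter.

Next, consider the noiseless channel on which $n$ senders choose inputs from nonempty sets $B_1,\dots,B_n\subset G$ and the receiver sees the sum. Choosing the $d_i\in B_i$ so that their sum is uniform on $B_1+\dots+B_n$, we obtain
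\[
\log|B_1+\dots+B_n|\le C\,\Gamma_q\log(2n)\,\max H\Big(\sumn z_i\Big),
\]
where the maximum is over independent $z_i\in B_i$. This maximum is the sum capacity of the channel. So, for fixed $q$, full cooperation among the senders raises the capacity by at most a logarithmic factor.

\section{Upper bound via tangent decoupling}\label{sec:tangent}

The decoupled sum $\sum e_i$ is a mixture of independent sums, and the mixing variable may have far more entropy than the sum itself. We therefore cannot condition on it and apply Theorem \ref{thm:inverse}. Instead we use Lemma \ref{lem:refine} repeatedly, revealing only as much as we can afford.

\begin{theorem}[Comparison of tangent sequences]\label{thm:compare}
If $\{x_i\}_{i\le n}$ and $\{y_i\}_{i\le n}$ are tangent $G$-valued sequences, then
\[
H\Big(\sumn y_i\Big)\le C\,\Gamma_q\log^2(2n)\,H_{\max}(x).
\]
\end{theorem}

\begin{proof}
Take a container for $x$ of cost at most $K=C\Gamma_qH_{\max}(x)$, and let $R=\lceil\log 2n\rceil$. The trivial scheme has residual at most $nK\le2^RK$. Apply Lemma \ref{lem:refine} successively with $\beta=2^{r-R}$, for $r=1,\dots,R$. Before the $r$-th application the residual is at most $(J+2)K2^{R-r+1}$. So each application adds at most $2(J+2)K$ to $\alpha$, and at most $3JK$ to $u$. The final scheme has $\rho\le(J+2)K$, and hence
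\[
\alpha+u+\rho\le CK\log^2(2n).
\]

Take its seeds to be independent of $(x,y)$. By tangency, $(x_1,\dots,x_{k-1},y_k)$ has the same law as $(x_1,\dots,x_{k-1},x_k)$. It follows that $(\HH_{k-1},y_k)$ has the same law as $(\HH_{k-1},x_k)$. Thus
\begin{align*}
H\Big(\sum_k y_k\Big)&=H\Big(\sum_k y_k\,\Big|\,\xi_1,\dots,\xi_n\Big)\le\alpha+H\Big(\sum_k y_k\,\Big|\,\HH_n\Big)\\
&\le\alpha+u+\sum_kH(y_k\bmod U_n|\HH_n)\\
&\le\alpha+u+\sum_kH(y_k\bmod U_{k-1}|\HH_{k-1})=\alpha+u+\rho .\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Tangent decoupling inequality for entropy]\label{thm:tangent}
Let $d_1,\dots,d_n$ be adapted to an arbitrary filtration, and let $\{e_i\}$ be a decoupled version of $\{d_i\}$.
\begin{enumerate}
\item[(a)] If the $d_i$ take values in a finite abelian group $G$ with $qG=0$, then
\[
H\Big(\sumn d_i\Big)\le C\,\Gamma_q\log^2(2n)\,H\Big(\sumn e_i\Big).
\]
\item[(b)] If the $d_i$ take values in $\{-m,\dots,m\}^N\subset\Z^N$, where $m,N\ge1$, the same inequality holds with $\log^2(4nm)$ in place of $\Gamma_q$.
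\end{enumerate}
\end{theorem}

\begin{proof}
Only the law of $S'=\sum e_i$ matters. On an extension of the probability space, take $e_1,e_1',\dots,e_n,e_n'$ independent given $\F_n$, with $e_i$ and $e_i'$ both of conditional law $\mu_i$. Adjoin $(e_l,e_l')_{l\le i}$ to $\F_i$. Given the enlarged past, $d_i,e_i,e_i'$ are independent with law $\mu_i$. So $x_i=e_i-e_i'$ and $y_i=d_i-e_i'$ are tangent. For any set $A$ of indices,
\[
\sum_{i\in A}x_i=\Big(\sum_{i\in A}e_i+\sum_{i\notin A}e_i'\Big)-\sumn e_i' ,
\]
and both terms on the right have the law of $S'$. Hence $H_{\max}(x)\le2H(S')$. Since $\sum d_i=\sum y_i+\sum e_i'$, we have $H(\sum d_i)\le H(\sum y_i)+H(S')$, and (a) follows from Theorem \ref{thm:compare}. Part (b) follows by reduction modulo a power of $2$, as in Theorem \ref{thm:complete}.
\end{proof}

\begin{remark}
Neither decoupling inequality holds with the factor $1$. In $\FF_2$, let $d_1$ be Bernoulli$(1/3)$. Let $d_2$ be Bernoulli$(1/4)$ if $d_1=0$, and $d_2=0$ otherwise. Then $d_1+d_2$ is uniform, while both decoupled sums are Bernoulli$(7/18)$. Neither inequality can be reversed: if $d_1$ is nonconstant and $d_2=-d_1$, the sum has entropy zero and the decoupled sums do not. Both examples use the natural filtration.
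\end{remark}

\section{Bounding randomly stopped sums and iterated sumsets}\label{sec:applications}

Our first application is an entropy counterpart of the second moment bound for stopped sums in \cite{source}.

\begin{corollary}
Let $X_1,\dots,X_n$ be independent $G$-valued variables with partial sums $S_k$. Let $\tau\le n$ be a stopping time for their natural filtration, and let $\tau'$ be a copy of $\tau$ independent of $\{X_i\}$. Then
\[
H(S_\tau)\le C\,\Gamma_q\log^2(2n)\,H(S_{\tau'}).
\]
For steps in $\{-m,\dots,m\}^N$, the same holds with $\log^2(4nm)$ in place of $\Gamma_q$.
\end{corollary}

\begin{proof}
Let $\{X_i'\}$ be an independent copy of $\{X_i\}$. The sequence $e_i=X_i'\mathbf 1_{\{\tau\ge i\}}$ is a decoupled version of $d_i=X_i\mathbf 1_{\{\tau\ge i\}}$, and $\sum e_i$ has the law of $S_{\tau'}$. Apply Theorem \ref{thm:tangent}.
\end{proof}

For a nonempty set $B\subset G$, let $nB=B+\dots+B$ with $n$ terms, and let $|B/U|$ be the number of cosets of $U$ that meet $B$. Clearly $|nB|\le|U|\,|B/U|^n$. Theorem \ref{thm:inverse} yields a converse, with no assumption on the doubling of $B$.

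\begin{theorem}[Inverse theorem for iterated sumsets]\label{thm:sumset}
For every nonempty $B\subset G$ and every $n\ge1$, there is a subgroup $U$ of $G$ such that
\[
|U|\,|B/U|^n\le|nB|^{C\,\Gamma_q\log(2n)}.
\]
\end{theorem}

\begin{proof}
For a law $\mu$ on $B$, put $F(\mu,U)=\log|U|+nH(X\bmod U)$, where $X$ has law $\mu$. By Theorem \ref{thm:inverse}, for every $\mu$,
\[
\min_UF(\mu,U)\le\Lambda:=C\,\Gamma_q\log(2n)\log|nB|.
\]
The function $F$ is concave and continuous in $\mu$. By the minimax theorem there is a law $\sigma$ on subgroups with $\E_\sigma F(\mu,U)\le\Lambda$ for all $\mu$. Among such laws choose one that maximizes $\E_\sigma(\log|U|)^2$.

By (E1) and the identity $|U\cap U'|\,|U+U'|=|U|\,|U'|$,
\[
F(\mu,U\cap U')+F(\mu,U+U')\le F(\mu,U)+F(\mu,U').
\]
If $\sigma$ charged two incomparable subgroups $U,U'$, we could move equal masses from them to $U\cap U'$ and $U+U'$. This would preserve the constraints and increase $\E_\sigma(\log|U|)^2$. So $\sigma$ is supported on a chain.

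Let $U_*$ be a median of this chain. Then $\log|U_*|\le2\E_\sigma\log|U|$ and $H(X\bmod U_*)\le2\E_\sigma H(X\bmod U)$, so $F(\mu,U_*)\le2\Lambda$ for all $\mu$. To finish, take $\mu$ uniform on a subset of $B$ with one point in each coset of $U_*$ that meets $B$.
\end{proof}

In particular, suppose that $|A+B|\le D|A|$ for some $A\subset G$, where $2\le D\le|A|$, and let $n=\lceil\log|A|/\log D\rceil$. Pl\"unnecke's inequality \cite{Pet} gives $|nB|\le D^n|A|\le D^{2n}\le|A|^4$. So $B$ is covered by $D^{L}$ cosets of a subgroup of order at most $|A|^{L}$, where $L=C\,\Gamma_q\log(2n)$. This is an asymmetric form of the polynomial Freiman--Ruzsa theorem, in which $B$ may be much smaller than $A$.

\section{Concluding Remarks}

In groups of bounded exponent, and for integer vectors with bounded entries, dependence can raise the entropy of a sum by at most a polylogarithmic factor over either decoupled version, in every dimension.

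Two questions remain. The first is whether Theorems \ref{thm:complete} and \ref{thm:tangent} hold with factors independent of $n$. By Remark \ref{rmk:sharp}, a proof could not go through the bound \eqref{eq:easy}. The second is whether the assumptions of bounded exponent and bounded entries can be dropped. They enter only through Theorem \ref{thm:container}, since Lemma \ref{lem:refine} holds in every finite abelian group. In general groups one would expect progressions to take the place of subgroups.

\end{document}
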